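\documentclass{scrartcl}
\KOMAoptions{paper=letter}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tup}[1]{\mathbf{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{The Complexity of Weak Saddles in\\ Symmetric Zero-Sum Games\\ with Restricted Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shapley's \emph{weak saddles} can be computed efficiently in symmetric zero-sum games in which no two distinct actions tie. \citet{BBS26} recently proved that the problem becomes $\NP$-hard once ties are allowed. We ask \emph{which} ties are responsible. Define the \emph{redundancy} $r$ of a symmetric zero-sum game as the largest number of duplicate actions in any of its symmetric subgames. We show that such a game with $N$ actions has at most $N^{4r}$ weak saddles, and that all of them can be listed in time $N^{O(r+1)}$. Under the exponential time hypothesis, the exponent is optimal up to a constant factor. This leads to a dichotomy for all classes of weak tournaments that are closed under taking subgames and adding actions without ties. Finding a weak saddle is $\NP$-hard if the class allows arbitrarily large sets of mutually tied actions or arbitrarily long rankings of tied pairs, and it takes polynomial time otherwise.
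\end{abstract}

\section{Introduction}

A \emph{weak saddle} of a zero-sum game, as defined by \citet{Shap64}, consists of a set of actions for each player. The sets are minimal subject to the requirement that, against the opponent's set, every action is weakly dominated by an action in the player's own set. According to the ordinal minimax theorem \citep{BBS16}, the weak saddles of a game are interchangeable and equivalent, although there can be exponentially many of them \citep{BrBr16}. The best understood case is that of \emph{confrontation games}, which are symmetric and have no ties between distinct actions. Such a game has only one weak saddle \citep{Dutt88,DuLe96}, and \citet{BBFH09}, building on work by \citet{BrFi08}, showed how to find it in polynomial time. Recently, \citet{BBS26} proved that finding a weak saddle is $\NP$-hard in \emph{weak tournaments}, where every pair of actions results in a win, a loss, or a tie.

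These results cover two extremes. In a confrontation game there are no ties at all, whereas the actions of the hard weak tournaments fall into two groups of mutually tied actions. It is natural to ask which patterns of ties can be tolerated and which ones cause hardness. To our knowledge, this question has not been studied. We answer it for every class of weak tournaments that is closed under taking subgames and restricts only the ties, in the sense that actions without ties may be added freely. There turn out to be exactly two sources of hardness: a large set of mutually tied actions, and a long ranking in which every rank is shared by two tied actions. If the class allows either of them in all sizes, finding a weak saddle is $\NP$-hard. In every other case, even listing all weak saddles takes polynomial time (Theorem~\ref{thm:main}). For restrictions that only concern the graph formed by the ties, we obtain an analogous dichotomy with arbitrary payoffs (Corollary~\ref{cor:graphs}).

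The main work lies in the algorithm. Two actions tie precisely when they are duplicates of each other in the subgame that consists of these two actions. What matters is how many duplicates can occur in one subgame \emph{simultaneously}. We call this number the \emph{redundancy} $r$ of the game and show that a symmetric zero-sum game with $N$ actions has at most $N^{4r}$ weak saddles, which can be listed in time $N^{O(r+1)}$ (Theorem~\ref{thm:alg}). The case $r=0$ gives back both uniqueness and polynomial-time computability for confrontation games, while $r=1$ already allows half of all pairs of actions to tie. Unless the exponential time hypothesis fails, the exponent has to grow linearly with $r$, even for finding a single weak saddle (Theorem~\ref{thm:eth}). By an observation of \citet{BBS26}, our complexity results for weak tournaments also apply to minimal covering sets with respect to Richelson shading \citep{Dugg13}.

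The algorithm for confrontation games builds up the saddle from the supports of optimal mixed strategies of subgames. With ties, such a support need not be contained in any weak saddle, so we proceed differently. We represent a saddle by a \emph{retraction}, which maps every action to an action that dominates it, and solve a linear relaxation of the set of retractions in the hierarchy of \citet{ShAd90}. The solution defines a Markov chain on the actions. We prove that all weak saddles consist of recurrent actions, and that each saddle's row and column sets can be cut out of the recurrent actions by at most $r$ pairs of duplicates each. Several of the tools come from other areas. Minimal retracts play the same role for graphs \citep{HeNe92}, the inequality that allows us to compose retractions is that of a Galois--Tukey connection \citep{Vojt93}, and recurrent states of Markov chains built from fractional operations have been used to analyze linear relaxations of valued constraint satisfaction problems \citep{KTZ15}. Our hardness proofs use the variable and clause actions of \citet{BBS26}, as well as their idea of exploiting that all weak saddles have equal size. We add a way to do without ties among these actions, and a gadget that offers arbitrarily many choices at constant redundancy.

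\section{Preliminaries}\label{sec:prelim}

Throughout, a \emph{game} is a finite symmetric zero-sum game $A$. It has a set $\A$ of $N$ actions and payoffs that satisfy $a(x,y)=-a(y,x)$. Action $x$ \emph{beats} action $y$ if $a(x,y)>0$, and distinct actions $x$ and $y$ \emph{tie} if $a(x,y)=0$. The \emph{tie graph} of $A$ has vertex set $\A$ and an edge for every tie. An action is \emph{untied} if it is isolated in this graph. A \emph{weak tournament} is a game with payoffs in $\{-1,0,1\}$. Our algorithm accesses payoffs only through comparisons, each of which we count as one step.

For $X\subseteq\A$, we write $x\ge_X y$ and say that $x$ \emph{dominates} $y$ with respect to $X$ if $a(x,z)\ge a(y,z)$ for all $z\in X$. We write $x=_X y$ if equality holds for all $z\in X$. A \emph{weak saddle} is an inclusion-minimal product $X\times Y$ of nonempty sets such that every action is dominated with respect to $Y$ by a member of $X$, and with respect to $X$ by a member of $Y$.\footnote{As in \citet{Shap64} and \citet{BBS16,BBS26}, dominance does not require a strict inequality. In particular, every action dominates itself.} We call a nonempty set $X$ \emph{stable} if every action is dominated with respect to $X$ by a member of $X$, and we call an inclusion-minimal stable set a \emph{saddle set}. We will use the following known facts.

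\begin{proposition}[\citealp{BBS16,BBS26}]\label{prop:known}
In every game, the following hold.
\begin{enumerate}
\item[(i)] The weak saddles are exactly the products $X\times Y$ of two saddle sets.
\item[(ii)] All saddle sets have the same cardinality. Thus, they are exactly the stable sets of minimum cardinality.
\item[(iii)] If $X$ is a saddle set and $x\ge_X y$ for $x,y\in X$, then $x=y$.
\end{enumerate}
\end{proposition}

The \emph{subgame} $A[S]$ is obtained by restricting both players to $S\subseteq\A$. Its \emph{number of duplicates} is $|S|$ minus the number of distinct rows of its payoff matrix. The \emph{redundancy} $r(A)$ is the largest number of duplicates of any subgame of $A$.

Distinct actions $x,y\in S$ with $x=_S y$ tie, and any $t$ mutually tied actions form a subgame with $t-1$ duplicates. Hence, $r(A)=0$ if and only if $A$ is a confrontation game, and at most $r(A)+1$ actions can be mutually tied. Adding untied actions does not change the redundancy. If some subgame has at least $t$ duplicates, then so does a subgame with at most $2t$ actions. We can therefore compute $r=r(A)$ by exhaustive search in time $N^{O(r+1)}$.

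\paragraph{Examples.} Let $E_n$ be the game with $n$ mutually tied actions. Let $D_n$ be the weak tournament that consists of $n$ tied pairs, where both members of the $i$th pair beat both members of the $j$th pair whenever $i<j$. Then $r(E_n)=n-1$ and $r(D_n)=n$. Redundancy is not determined by the tie graph. To see this, take the actions $\pm1,\dots,\pm n$, let $i$ tie with $-i$, and let the larger number win in all other cases. The tie graph is that of $D_n$. Yet the redundancy is $1$, because $j$ and $-j$ have different payoffs against $i$ whenever $0<i<j$ (see Figure~\ref{fig:examples}). Redundancy $1$ is also obtained by taking two tournaments and letting every action of the first tie with every action of the second.

\begin{figure}[tb]
\[
\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}
\qquad
\begin{pmatrix}0&0&1&1\\0&0&1&1\\-1&-1&0&0\\-1&-1&0&0\end{pmatrix}
\qquad
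\begin{pmatrix}0&1&1&0\\-1&0&0&1\\-1&0&0&1\\0&-1&-1&0\end{pmatrix}
\]
\caption{The games $E_4$ and $D_2$, and the game on $2,1,-1,-2$ in which $i$ ties with $-i$. Their redundancies are $3$, $2$, and $1$. When untied actions may be added, the first two patterns lead to $\NP$-hard problems as they grow, whereas the third remains tractable.}
\label{fig:examples}
\end{figure}

\section{Results}\label{sec:results}

We first give the algorithm for games of small redundancy (Section~\ref{sec:alg}). We then construct hard games (Section~\ref{sec:hard}) and show that the two sides meet (Section~\ref{sec:dich}). Following \citet{BBS26}, we write \prob{FindWeakSaddle} for the task of computing some weak saddle of a given game. $\NP$-hardness refers to polynomial-time Turing reductions.

\subsection{Games of Bounded Redundancy}\label{sec:alg}

Fix a game $A$ with $N\ge2$ actions, and let $r=r(A)$. A partial map $\sigma$ from $\A$ to $\A$ is a \emph{partial retraction} if, for all $x,y\in\dom\sigma$,
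\begin{enumerate}
\item[(R1)] $a(x,\sigma(y))\le a(\sigma(x),\sigma(y))$, and
\item[(R2)] $x=\sigma(y)$ implies $\sigma(x)=x$.
\end{enumerate}
It is a \emph{retraction} if $\dom\sigma=\A$. Every stable set $X$ is the image of a retraction: fix the members of $X$, and map every other action to a member of $X$ that dominates it with respect to $X$. For $Z\subseteq\A$, a partial retraction is \emph{$Z$-tight} if all of its values lie in $Z$ and (R1) holds with equality whenever $x\in Z$.

A family of partial maps is \emph{$k$-extendable} if it is nonempty and closed under restriction, and if for every member $\sigma$ with $|\dom\sigma|<k$ and every action $y$, some member extends $\sigma$ and is defined at $y$.\footnote{Such families are familiar as winning strategies in existential pebble games \citep{KoVa95}.} In general, the members of such a family need not fit together to form a total map. Our first lemma shows that tightness and small redundancy nevertheless yield a stable set, and one with a short description. For a partial map $\sigma$, let
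\[
Z_\sigma=\{x\in Z\setminus\dom\sigma : a(x,u)=a(x,\sigma(u))\text{ for all }u\in\dom\sigma\}.
\]

\begin{lemma}\label{lem:pin}
Let $Z\subseteq\A$, and let $\F$ be an $(r+2)$-extendable family of $Z$-tight partial retractions. Then there is $\sigma\in\F$ without fixed points such that $|\dom\sigma|\le r$, the set $Z_\sigma$ is stable, and every action in $Z_\sigma$ is a value of some member of $\F$.
\end{lemma}

\begin{proof}
Call $\sigma\in\F$ with domain $U$ \emph{duplicating} if $U\subseteq Z$, $\sigma$ has no fixed points, and $u=_{U\cup\sigma(U)}\sigma(u)$ for all $u\in U$. In this case, $U$ and $\sigma(U)$ are disjoint by (R2). Hence $A[U\cup\sigma(U)]$ has at least $|U|$ duplicates, and $|U|\le r$. The empty map is duplicating. Choose a duplicating $\sigma$ whose domain $U$ is as large as possible, and let $\tau\in\F$ be any extension of $\sigma$.

We first claim that every value $p$ of $\tau$ lies in $Z_\sigma$. Tightness gives $p\in Z$ and $a(u,p)=a(\sigma(u),p)$ for all $u\in U$. Moreover, $p\notin U$, since otherwise $p$ would be a fixed point of $\sigma$ by (R2).

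Next, we claim that $\tau(x)=x$ for all $x\in Z_\sigma\cap\dom\tau$. Suppose that $p=\tau(x)\neq x$, and let $S=U\cup\sigma(U)\cup\{x,p\}$. Since $x,p\in Z_\sigma$, we have $u=_S\sigma(u)$ for all $u\in U$. We check that $x=_S p$ as well. For $s\in\sigma(U)\cup\{p\}$, tightness gives $a(x,s)=a(p,s)$. In particular, $a(x,p)=0$, so $a(x,x)=a(p,x)$. Finally, for $u\in U$,
\[
a(x,u)=a(x,\sigma(u))=a(p,\sigma(u))=a(p,u).
\]
The restriction of $\tau$ to $U\cup\{x\}$ is therefore duplicating, contrary to the choice of $\sigma$.

Since $\sigma$ can be extended to any action, the second claim shows that every action in $Z_\sigma$ is a value of a member of $\F$. To prove stability, let $y\in\A$, and extend $\sigma$ to $\tau\in\F$ with domain $U\cup\{y\}$. By the first claim, $\tau(y)\in Z_\sigma$. For each $x\in Z_\sigma$, we can extend $\tau$ further to $x$. This extension fixes $x$, so (R1) yields $a(y,x)\le a(\tau(y),x)$. Thus, $\tau(y)$ dominates $y$ with respect to $Z_\sigma$.
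\end{proof}

It remains to compute a single set $Z$ such that the retractions onto all saddle sets are $Z$-tight. This is the purpose of the linear relaxation.

\paragraph{The relaxation.} A \emph{pseudo-map of level $\ell$} assigns a number $\mu(\tup x,\tup y)\ge0$ to all pairs of tuples $\tup x,\tup y\in\A^j$ with $0\le j\le\ell$, subject to the following conditions. Juxtaposition denotes concatenation of tuples.
\begin{enumerate}
\item[(P1)] The pair of empty tuples has value $1$, and $\sum_{y\in\A}\mu(\tup xx,\tup yy)=\mu(\tup x,\tup y)$ for all $x\in\A$ and all $\tup x,\tup y\in\A^j$ with $j<\ell$.
\item[(P2)] Applying the same permutation to the coordinates of $\tup x$ and $\tup y$ does not change $\mu(\tup x,\tup y)$.
\item[(P3)] If $x_i=x_{i'}$ and $y_i\neq y_{i'}$ for some $i$ and $i'$, then $\mu(\tup x,\tup y)=0$.
\end{enumerate}
One may think of $\mu(\tup x,\tup y)$ as the probability that $\tup x$ is mapped to $\tup y$. Every map from $\A$ to $\A$ gives a pseudo-map with values in $\{0,1\}$. By (P1) and (P3), repeating a coordinate does not change the value, so $\mu(\tup x,\tup y)$ depends only on the set of pairs $(x_i,y_i)$. The \emph{support} of $\mu$ is the family of partial maps $x_i\mapsto y_i$ for which $\mu(\tup x,\tup y)>0$. It is $\ell$-extendable by (P1) and (P2).

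Let $k=4r+5$. The pseudo-maps of level $2k$ whose support consists of partial retractions form a polytope, which is described by $N^{O(r+1)}$ linear constraints with coefficients in $\{-1,0,1\}$. It is nonempty because the identity is a retraction. By maximizing each variable separately and averaging the solutions, we find in time $N^{O(r+1)}$ a point $\mu$ of the polytope whose support contains that of every other point. We fix this $\mu$ from now on. Its support contains the restriction of every retraction to every set of at most $2k$ actions.

\paragraph{The recurrent actions.} Consider the Markov chain on $\A^2$ that moves from $\tup x$ to $\tup y$ with probability $\mu(\tup x,\tup y)$. A state is \emph{recurrent} if it is reachable from every state that is reachable from it, where reachability allows zero steps. We need three standard facts about finite Markov chains: only recurrent states are reachable from a recurrent state; the probability of being in a non-recurrent state after $t$ steps tends to $0$; and some stationary distribution is positive exactly on the recurrent states.

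By (P3), the chain never leaves the diagonal of $\A^2$, where it moves from $(x,x)$ to $(y,y)$ with probability $\mu(x,y)$. For the rest of this subsection, let
\[
Z=\{z\in\A:(z,z)\text{ is recurrent}\}.
\]
Retractions are not closed under composition, so we also need a more flexible notion. A partial map $h$ is \emph{balanced} if, for all $x,y\in\dom h$,
\begin{enumerate}
\item[(B1)] $(h(x),h(y))$ is reachable from $(x,y)$, and
\item[(B2)] $a(x,h(y))\le a(h(x),y)$, with equality if $x,y\in Z$.
\end{enumerate}
By (B1), a balanced map sends actions in $Z$ to actions in $Z$.

\begin{lemma}\label{lem:balanced}
Every partial map in the support of $\mu$ is balanced.
\end{lemma}

\begin{proof}
Let $\sigma$ be in the support, and let $x,y\in\dom\sigma$. Condition (B1) holds by the definition of the chain. Applying (R1) to $(x,y)$ and to $(y,x)$ gives
\begin{equation}\label{eq:sandwich}
a(x,\sigma(y))\le a(\sigma(x),\sigma(y))\le a(\sigma(x),y).
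\end{equation}
Let $\pi$ be a stationary distribution of the chain on the diagonal that is positive exactly on $Z$, so that $\sum_x\pi(x)\mu(x,x')=\pi(x')$ for all $x'$. Then
\begin{multline*}
\sum_{x,y,x',y'}\pi(x)\pi(y)\,\mu(xy,x'y')\,\bigl(a(x',y)-a(x,y')\bigr)\\
=\sum_{x',y}\pi(x')\pi(y)\,a(x',y)-\sum_{x,y'}\pi(x)\pi(y')\,a(x,y')=0.
\end{multline*}
By \eqref{eq:sandwich}, every term of the first sum is nonnegative, so every term is zero. Hence both inequalities in \eqref{eq:sandwich} are equalities whenever $x,y\in Z$.
\end{proof}

By composing $\mu$ with itself, we can push all pairs of actions into recurrent states. To preserve (B2), we compose on both sides at once. This is the reason for using level $2k$.

\begin{lemma}\label{lem:limit}
There is a $k$-extendable family $\HH$ of balanced partial maps such that $(h(x),h(y))$ is recurrent for all $h\in\HH$ and all $x,y\in\dom h$.
\end{lemma}

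\begin{proof}
Let $\lambda_0$ be the pseudo-map of level $k$ given by the identity. For $t\ge0$ and $\tup x,\tup y\in\A^j$ with $j\le k$, define
\begin{equation}\label{eq:compose}
\lambda_{t+1}(\tup x,\tup y)=\sum_{\tup u,\tup v\in\A^j}\mu(\tup x\tup v,\tup u\tup y)\,\lambda_t(\tup u,\tup v).
\end{equation}
We show by induction that $\lambda_t$ is a pseudo-map of level $k$ whose support consists of balanced maps. Condition (P2) for $\lambda_{t+1}$ is immediate. Condition (P1) follows by summing first over the last coordinate of $\tup y$, then over that of $\tup v$, and then over that of $\tup u$. A positive term in \eqref{eq:compose} provides maps $\sigma$ and $h$ in the supports of $\mu$ and $\lambda_t$ such that, for all $i$,
\[
u_i=\sigma(x_i),\qquad v_i=h(u_i),\qquad y_i=\sigma(v_i).
\]
This proves (P3). Both $\sigma$ and $h$ are balanced, so the map $x_i\mapsto y_i$ satisfies (B1). It satisfies (B2) because, for all $i$ and $i'$,
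\[
a(x_i,y_{i'})\le a(u_i,v_{i'})\le a(v_i,u_{i'})\le a(y_i,x_{i'}).
\]
If $x_i,x_{i'}\in Z$, then all actions in this display lie in $Z$, and the three inequalities are equalities. This completes the induction.

For $\tup x\in\A^2$, let $e_t(\tup x)$ be the sum of $\lambda_t(\tup x,\tup y)$ over all non-recurrent $\tup y\in\A^2$. In a positive term of \eqref{eq:compose} with $j=2$, the state $\tup y$ is reachable from $\tup v$. So if $\tup y$ is non-recurrent, then so is $\tup v$. Summing over all non-recurrent $\tup v$ and all $\tup y$, we obtain
\[
e_{t+1}(\tup x)\le\sum_{\tup u\in\A^2}\mu(\tup x,\tup u)\,e_t(\tup u).
\]
Since $e_0$ is the indicator function of the non-recurrent states, $e_t(\tup x)$ is at most the probability that the chain started at $\tup x$ is in a non-recurrent state after $t$ steps. Hence $e_t(\tup x)\to0$.

The pseudo-maps of level $k$ form a compact set, so the sequence $(\lambda_t)$ has an accumulation point $\lambda$. Every positive entry of $\lambda$ is positive in some $\lambda_t$, and $\lambda(\tup x,\tup y)=0$ for all non-recurrent $\tup y\in\A^2$. We can thus take $\HH$ to be the support of $\lambda$.
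\end{proof}

The next step turns balanced maps back into partial retractions. It relies on the observation that the iterates of an action under a map in $\HH$ are mutually tied, so that they repeat after a few steps.

\begin{lemma}\label{lem:round}
There is an $(r+2)$-extendable family of $Z$-tight partial retractions.
\end{lemma}

\begin{proof}
Let $\HH$ be as in Lemma~\ref{lem:limit}, and let $h\in\HH$. All values of $h$ lie in $Z$. Moreover,
\begin{equation}\label{eq:inj}
\text{if $p,q\in\dom h$ are values of $h$ and $h(p)=h(q)$, then $p=q$.}
\end{equation}
Indeed, $(p,q)$ is recurrent, and the diagonal state $(h(p),h(q))$ is reachable from it. Hence $(p,q)$ is reachable from the diagonal, which the chain never leaves.

Say that $h$ \emph{certifies} a pair $(y,p)$ if $y,p\in\dom h$, $h(y)=h(p)$, and $p=h(v)$ for some $v\in Z\cap\dom h$. Let $\F$ consist of all partial maps $\sigma$ for which a single $h\in\HH$ certifies $(y,\sigma(y))$ for all $y\in\dom\sigma$. This family contains the empty map and is closed under restriction.

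Let $\sigma\in\F$ be certified by $h$. The values of $\sigma$ are values of $h$ and thus lie in $Z$. For $x,y\in\dom\sigma$, write $\sigma(y)=h(v)$ with $v\in Z$. By (B2),
\[
a(x,\sigma(y))=a(x,h(v))\le a(h(x),v)=a(h(\sigma(x)),v)=a(\sigma(x),h(v))=a(\sigma(x),\sigma(y)),
\]
with equality if $x\in Z$. If $x=\sigma(y)$, then $x$ and $\sigma(x)$ are values of $h$ with the same image, so $\sigma(x)=x$ by \eqref{eq:inj}. Thus, $\sigma$ is a $Z$-tight partial retraction.

Now suppose that $|\dom\sigma|\le r+1$, and let $y\notin\dom\sigma$. Certifying a pair involves at most three actions, so we may assume that $|\dom h|\le3r+3$. Since $k=(3r+3)+(r+2)$, we can extend $h$ within $\HH$ until the actions
\[
y_0=y,\quad y_1=h(y_0),\quad\dots,\quad y_{r+2}=h(y_{r+1})
\]
are all defined. As $y_1,\dots,y_{r+2}\in Z$, condition (B2) gives $a(y_i,y_{j+1})=a(y_{i+1},y_j)$ for $1\le i,j\le r+1$. For $1\le i<j\le r+2$, applying this identity $j-i$ times shows that $a(y_i,y_j)=a(y_j,y_i)$, and hence $a(y_i,y_j)=0$. There are no $r+2$ mutually tied actions, so $y_i=y_j$ for some $1\le i<j\le r+2$. If $i\ge2$, then $y_{i-1}=y_{j-1}$ by \eqref{eq:inj}. We may therefore assume that $i=1$.

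Let $p=y_{j-1}$. Then $h(p)=y_1=h(y)$. Furthermore, $p=h(y_{j-2})$ if $j\ge3$, and $p=h(y_1)$ if $j=2$. In both cases, $p$ is the image of an action in $Z$. So $h$ certifies $(y,p)$, and adding $y\mapsto p$ to $\sigma$ gives a member of $\F$.
\end{proof}

The families in Lemmas~\ref{lem:limit} and~\ref{lem:round} are only needed for the analysis. The algorithm itself computes $Z$ and tries all small maps $\sigma$.

\begin{theorem}\label{thm:alg}
A symmetric zero-sum game with $N$ actions and redundancy $r$ has at most $N^{4r}$ weak saddles. All of them can be listed in time $N^{O(r+1)}$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pin} and~\ref{lem:round}, $Z$ contains a stable set and hence a saddle set $Y$. Let $X$ be an arbitrary saddle set, and let $\rho$ be a retraction with image $X$. The restrictions of $\rho$ to at most two actions lie in the support of $\mu$, so $\rho$ is balanced by Lemma~\ref{lem:balanced}. In particular, $\rho(Z)\subseteq Z$.

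We claim that $X\subseteq Z$. Let $x\in X$. By Proposition~\ref{prop:known}(i), $Y\times X$ is a weak saddle, so $y\ge_X x$ for some $y\in Y$. Then $\rho(y)\ge_X y\ge_X x$, and Proposition~\ref{prop:known}(iii) gives $x=\rho(y)\in Z$.

For $x\in Z$ and $y\in\A$, both $x$ and $\rho(y)$ thus lie in $Z$. Applied to these two actions, \eqref{eq:sandwich} holds with equality, which means that $a(x,\rho(y))=a(\rho(x),\rho(y))$. Hence $\rho$ is $Z$-tight. Applying Lemma~\ref{lem:pin} to the family of all restrictions of $\rho$, we obtain a partial map $\sigma$ without fixed points such that $|\dom\sigma|\le r$ and $Z_\sigma$ is a stable subset of $X$. By minimality, $X=Z_\sigma$.

Such a map $\sigma$ can be written as a list of exactly $r$ ordered pairs of actions, padded with diagonal pairs. There are therefore at most $N^{2r}$ saddle sets and at most $N^{4r}$ weak saddles. To list them, compute $r$, $\mu$, and $Z$, and form the at most $N^{2r}$ sets $Z_\sigma$. The saddle sets are the smallest stable sets among them, and the weak saddles are their products.
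\end{proof}

For games of bounded redundancy, we can thus also recognize weak saddles, count them, and decide whether an action belongs to one in polynomial time.

\subsection{Hard Games with Prescribed Ties}\label{sec:hard}

All of our lower bounds come from one construction. Its input consists of an odd number $n\ge3$, weak tournaments on disjoint nonempty sets $L_1,\dots,L_n$ called \emph{blocks}, subsets $K_1,\dots,K_m$ of $L=L_1\cup\dots\cup L_n$, and a number $\varepsilon\in\{0,1\}$. A \emph{selection} is a set $W=W_1\cup\dots\cup W_n$ in which each $W_i$ is a saddle set of the block $L_i$. It is \emph{feasible} if for every $j$ there is an $i$ with $W_i\subseteq K_j$.

\paragraph{The game $G$.} The actions of the weak tournament $G$ are those in $L$, the \emph{variable actions} $V=\{\nu_1,\dots,\nu_n\}$, the \emph{clause actions} $\K=\{\kappa_1,\dots,\kappa_m\}$, and two further actions $\alpha$ and $\beta$. The payoffs within each block are retained, and the others are as follows.
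\begin{itemize}
\item For $x\in L_i$ and $y\in L_l$ with $i<l$, we set $a(x,y)=\varepsilon$.
\item Action $\nu_i$ is beaten by $L_i$ and beats $L\setminus L_i$. Action $\kappa_j$ is beaten by $K_j$ and beats $L\setminus K_j$.
\item Action $\nu_i$ beats all of $\K$, as well as $\nu_{i+1},\dots,\nu_{i+(n-1)/2}$, with indices modulo $n$. Action $\kappa_j$ beats $\kappa_l$ if $j<l$.
\item Action $\alpha$ beats $V\cup\K$ and is beaten by $L$. Action $\beta$ beats $L\cup\{\alpha\}$ and is beaten by $V\cup\K$.
\end{itemize}
All actions outside $L$ are untied. Let $Q=V\cup\{\alpha,\beta\}$.

\begin{lemma}\label{lem:frame}
Every stable set of $G$ contains $Q\cup W$ for some selection $W$.
\end{lemma}

\begin{proof}
Let $X$ be stable, and let $\rho$ be a retraction with image $X$. For every action $y$, the action $\rho(y)$ beats every member of $X$ that $y$ beats. In particular, $y$ does not beat $\rho(y)$. The following four observations show that $Q\subseteq X$.
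\begin{itemize}
\item \emph{$X$ intersects $Q$.} Otherwise $X\subseteq L\cup\K$. Then $\nu_i$ beats all of $X\setminus L_i$, so $\rho(\nu_i)\in L_i$ for all $i$. Hence $\nu_1$ beats $\rho(\nu_2)$ and $\nu_2$ beats $\rho(\nu_1)$. But then $\rho(\nu_1)$ and $\rho(\nu_2)$ beat each other.
\item \emph{If $\nu_i\in X$, then $\alpha\in X$.} Suppose that $\alpha\notin X$. The action $\rho(\alpha)$ is not beaten by $\alpha$, so it lies in $L\cup\{\beta\}$. As it beats all of $X\cap V$, we have $\rho(\alpha)\in L_i$ and $X\cap V=\{\nu_i\}$. All members of $X$ that beat $\nu_i$ therefore lie in $L_i$. Since $\nu_{i-1}$ beats $\nu_i$, it follows that $\rho(\nu_{i-1})\in L_i$. This is impossible because $\nu_{i-1}$ beats $L_i$.
\item \emph{If $\alpha\in X$, then $\beta\in X$.} The action $\rho(\beta)$ beats $\alpha$ and is not beaten by $\beta$. The only such action is $\beta$.
\item \emph{If $\beta\in X$, then $V\subseteq X$.} Each $\rho(\nu_i)$ beats $\beta$ and is not beaten by $\nu_i$, so $\rho(V)\subseteq V$. Every column of $G[V]$ sums to zero. By (R1) and skew-symmetry,
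\[
0=\sum_{i,l}a(\nu_i,\rho(\nu_l))\le\sum_{i,l}a(\rho(\nu_i),\rho(\nu_l))=0,
\]
so equality holds term by term. For $i=l$, this says that $a(\nu_i,\rho(\nu_i))=0$. Since $\nu_i$ is untied, $\rho(\nu_i)=\nu_i$.
\end{itemize}
The actions that beat both $\alpha$ and $\nu_i$ are exactly those in $L_i$. As $\alpha,\nu_i\in X$, we obtain $\rho(L_i)\subseteq L_i$. Hence $X\cap L_i$ is stable in the block $L_i$ and contains one of its saddle sets.
\end{proof}

\begin{lemma}\label{lem:select}
If a feasible selection exists, then the saddle sets of $G$ are exactly the sets $Q\cup W$ for feasible selections $W$.
\end{lemma}

\begin{proof}
Let $W$ be a selection, and consider dominance with respect to $Q\cup W$. The actions in $L_i$ have identical payoffs against $Q\cup(L\setminus L_i)$, so each of them is dominated by a member of $W_i$. A clause action $\kappa_j$ beats $\beta$, so within $Q\cup W$ it can only be dominated by a variable action. Now $\kappa_j$ has payoff $-1$ against $V\cup\{\alpha\}$, while $\nu_i$ has payoff $1$ against $\{\beta\}\cup(W\setminus W_i)$ and payoff $-1$ against $W_i$. Hence $\nu_i$ dominates $\kappa_j$ if and only if $W_i\subseteq K_j$. It follows that $Q\cup W$ is stable if and only if $W$ is feasible.

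By Proposition~\ref{prop:known}(ii), applied to the blocks, all selections have the same cardinality. If one of them is feasible, Lemma~\ref{lem:frame} thus shows that the stable sets of minimum cardinality are the sets $Q\cup W$ with $W$ feasible. By Proposition~\ref{prop:known}(ii), applied to $G$, these are the saddle sets.
\end{proof}

To show that the exponent in Theorem~\ref{thm:alg} cannot be improved substantially, we need a block with many saddle sets and few duplicates.

\paragraph{The game $C_M$.} The actions of the weak tournament $C_M$ are the pairs $(p,u)\in\{1,\dots,M\}\times\mathbb{Z}_3$. Its payoffs are determined by
\[
a\bigl((p,u),(q,v)\bigr)\equiv v-u-\sgn(q-p)\pmod 3.
\]
Each \emph{layer} $\{q\}\times\mathbb{Z}_3$ is a copy of rock-paper-scissors. Against this layer, an arbitrary action $(p,u)$ has the same payoffs as $(q,u+\sgn(q-p))$, so the layer is stable. Since rock-paper-scissors has no proper stable subset, every layer is a saddle set. The ties of $C_M$ are exactly the pairs $\{(p,u),(q,u+1)\}$ with $p<q$.

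In the \prob{HittingSet} problem, we are given sets $T_1,\dots,T_m\subseteq\{1,\dots,M\}$ and a number $n$, and we ask whether some set of at most $n$ elements intersects every $T_j$. Under the exponential time hypothesis (ETH), this problem cannot be solved in time $f(n)(M+m)^{o(n)}$ for any computable function $f$ (\citealp{CHKX06}; see also \citealp[Chapter~14]{CFK15}).

\begin{theorem}\label{thm:eth}
Unless ETH fails, \prob{FindWeakSaddle} cannot be solved in time $f(r)N^{o(r)}$ for any computable function $f$, even in weak tournaments. Moreover, for all odd $n\ge3$ and all $M\ge1$, there is a weak tournament with $(3M+1)n+2$ actions, redundancy at most $3n$, and at least $M^{2n}$ weak saddles.
\end{theorem}

\begin{proof}
Consider an instance of \prob{HittingSet}. By adding new elements as singleton sets and increasing $n$ accordingly, we may assume that $n\ge3$ is odd. Construct $G$ from $n$ copies of $C_M$ with $\varepsilon=1$, where $K_j$ consists of all actions $(p,u)$ with $p\in T_j$, in all blocks. This game has $(3M+1)n+m+2$ actions.

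We first show that $r(G)\le3n$. Let $G[S]$ be a subgame. Any two actions with identical rows in $G[S]$ tie, so they lie in the same block and have the form $(p,u)$ and $(q,u+1)$ with $p<q$. Suppose that $(p',u)$ and $(q',u+1)$, with $p'<q'$, also have identical rows, for the same block and the same $u$. Without loss of generality, $p\le p'$. Then $(p,u)$ has payoff $0$ against $(q',u+1)$, and hence against $(p',u)$. Actions with the same second coordinate do not tie, so $p=p'$. Now $(q,u+1)$ and $(q',u+1)$ have identical rows, which forces $q=q'$. Thus, there are at most three pairs of identical rows per block, and $G[S]$ has at most $3n$ duplicates.

If $\{p_1,\dots,p_n\}$ is a hitting set, where repetitions are allowed, then choosing layer $p_i$ in block $i$ gives a feasible selection. Conversely, if $W$ is a feasible selection and we pick any action $(p_i,u_i)$ from each $W_i$, then $\{p_1,\dots,p_n\}$ is a hitting set. By Lemmas~\ref{lem:frame} and~\ref{lem:select}, we can therefore decide the instance by finding a weak saddle $X\times Y$ of $G$, picking an action from each $X\cap L_i$, and testing whether the first coordinates form a hitting set. This proves the first statement. The second follows by taking $m=0$, in which case every selection is feasible.
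\end{proof}

\subsection{The Dichotomy}\label{sec:dich}

A class of weak tournaments is \emph{admissible} if it is closed under renaming actions, taking subgames, and adding an untied action with arbitrary wins and losses. For example, one obtains an admissible class by forbidding any collection of subgames in which every action is involved in a tie. The last closure condition expresses that only the ties are restricted. It cannot simply be dropped from the theorem below, since the weak saddles of $E_n$, $D_n$, and their subgames are easy to find.

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal{W}$ be an admissible class of weak tournaments.
\begin{enumerate}
\item[(i)] If $\mathcal{W}$ contains $E_n$ for all $n$ or $D_n$ for all $n$, then \prob{FindWeakSaddle} is $\NP$-hard on $\mathcal{W}$. Moreover, for every odd $n\ge3$, some game in $\mathcal{W}$ has $3n+2$ actions and $4^n$ weak saddles.
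\item[(ii)] Otherwise, the games in $\mathcal{W}$ have bounded redundancy. They have polynomially many weak saddles, and these can be listed in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), we reduce from \prob{Sat}. Take a formula with clauses $K_1,\dots,K_m$, regarded as sets of literals, and variables $x_1,\dots,x_n$. After adding unused variables, $n\ge3$ is odd. Let the block $L_i$ consist of the two literals of $x_i$, which tie. Then $G[L]$ is $E_{2n}$ if $\varepsilon=0$ and $D_n$ if $\varepsilon=1$. Since all other actions are untied, one of these two choices of $\varepsilon$ ensures that $G\in\mathcal{W}$ for every formula.

The saddle sets of a block are its two singletons. Hence the selections correspond to the truth assignments, and the feasible selections to the satisfying ones. By Lemma~\ref{lem:select}, for any weak saddle $X\times Y$ of $G$, the formula is satisfiable if and only if $X\cap L$ is a satisfying assignment. This proves $\NP$-hardness. For $m=0$, the game has $3n+2$ actions, $2^n$ saddle sets, and $4^n$ weak saddles.

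For (ii), closure under subgames allows us to fix a number $t$ such that no game in $\mathcal{W}$ has $E_t$ or $D_t$ as a subgame. Let $A[S]$ be a subgame of some $A\in\mathcal{W}$, and let $S_1,\dots,S_c$ be the equivalence classes of $=_S$ on $S$ that have at least two members. The actions in a class are mutually tied, so $|S_i|<t$. Identical rows correspond to identical columns, so the payoff is constant on each $S_i\times S_j$. Color each pair $i<j$ with this payoff. If $c\ge3^{3t}$, then Ramsey's theorem yields $t$ classes all of whose pairs have the same color. If this color is $0$, then $A$ contains $E_t$. If it is $1$ or $-1$, then two actions from each of the $t$ classes form $D_t$. Both are excluded, so $c<3^{3t}$. Hence $r(A)<t\cdot3^{3t}$, and Theorem~\ref{thm:alg} applies.
\end{proof}

Assuming $\Ptime\neq\NP$, finding one weak saddle is therefore tractable on an admissible class exactly when the number of weak saddles is polynomially bounded on that class. When the restriction only concerns the tie graph, the payoffs can be arbitrary.

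\begin{corollary}\label{cor:graphs}
Let $\mathcal{G}$ be a class of graphs that is closed under isomorphism, taking induced subgraphs, and adding isolated vertices. Consider the symmetric zero-sum games whose tie graph lies in $\mathcal{G}$. If $\mathcal{G}$ contains all complete graphs or all disjoint unions of edges, then \prob{FindWeakSaddle} is $\NP$-hard for these games, even with payoffs in $\{-1,0,1\}$. Otherwise, all of their weak saddles can be listed in polynomial time.
\end{corollary}

\begin{proof}
In the first case, the weak tournaments with tie graph in $\mathcal{G}$ form an admissible class that contains all $E_n$ or all $D_n$, so Theorem~\ref{thm:main}(i) applies. In the second case, there is a $t$ such that no graph in $\mathcal{G}$ has a clique with $t$ vertices or an induced matching with $t$ edges. Define the classes $S_1,\dots,S_c$ of a subgame as in the previous proof. Again $|S_i|<t$. Color each pair of classes according to whether the payoff between them is zero. Any $t$ classes all of whose pairs have the same color would yield one of the two excluded subgraphs, so $c<4^t$ by Ramsey's theorem. The redundancy is thus less than $t\cdot4^t$, and Theorem~\ref{thm:alg} applies.
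\end{proof}

\def\bibfont{\small}
\end{document}
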